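\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\hr}{\hat\rho}
\newcommand{\hx}{\hat x}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Nonsmooth Nonconvex Functional Constrained Optimization with or without Slater Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Lipschitz, weakly convex objectives and constraints on a possibly unbounded domain, Jia and Grimmer proved that a proximally guided switching subgradient method reaches a feasible, nearly stationary point within $O(\epsilon^{-4})$ subgradient evaluations. Stationarity is of Fritz-John type in general and of Karush--Kuhn--Tucker type under constraint qualification. Their proof develops a non-Lipschitz theory for the inner loop and then analyzes the outer loop once for each type. We give a short proof that needs neither the non-Lipschitz theory nor the repetition. The inner iterates never leave a fixed ball around the proximal center, so the classical bounded-subgradient calculation applies. One outer argument then gives feasibility, descent, and both types of stationarity. The algorithm and its parameters are unchanged, and the bounds improve by a factor of two.
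\end{abstract}

\section{Introduction}

This paper concerns problems of the form
\begin{equation}\label{problem}
\begin{cases}
\min_{x\in X} & f(x)\\
\mathrm{s.t.} & g(x):=\max_{i=1,\dots,m}g_i(x)\le 0,
\end{cases}
\end{equation}
where $X\subseteq\mathbb{R}^d$ is closed and convex, and $f$ and $g$ are Lipschitz and weakly convex. The main result of Jia and Grimmer~\cite[Theorems 3.2 and 3.3]{JG} bounds the cost of finding a feasible, nearly stationary point of~\eqref{problem}. Our purpose is to prove it more simply. It involves two ingredients.

\paragraph{(Inexact) Proximal Point Methods}
At a feasible point $x$, one adds the quadratic $\frac{\hr}{2}\|\cdot-x\|^2$ to both $f$ and $g$, as proposed in~\cite{MLY,BDL}. The resulting strongly convex problem is solved approximately by Polyak's switching subgradient method~\cite{Polyak}. On an unbounded domain, the quadratic destroys the uniform subgradient bound on which the usual analysis of that method rests.

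\paragraph{Fritz-John/Karush-Kuhn-Tucker Stationarity}
The Fritz-John (FJ) conditions ask for a convex combination of objective and constraint subgradients to vanish, up to a normal vector of $X$. The Karush-Kuhn-Tucker (KKT) conditions further require positive weight on the objective. A subproblem with no Slater point may admit only FJ multipliers, so KKT guarantees call for a constraint qualification.

\subsection{Contribution}
We prove both guarantees of~\cite{JG} for the same algorithm, stepsizes, tolerances, and inner iteration counts (Theorems~\ref{thm:FJ} and~\ref{thm:KKT}). Three observations shorten the argument.

\paragraph{No Non-Lipschitz Analysis}
The objective and the constraint carry the \emph{same} quadratic. Whichever of them an inner step uses, it contracts towards the same center $x$. If $M$ bounds the subgradients of $f$ and $g$, a one-line induction keeps the inner iterates within $M/\hr$ of $x$, where every step direction has norm at most $2M$.

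\paragraph{Feasibility and Descent Together}
Until stationarity is reached, the quadratic at the new iterate exceeds the error of the inner solve. Subtracting it cancels that error in the constraint and in the objective at once. No error term remains in the descent estimate.

\paragraph{One Argument for FJ and KKT}
We analyze the outer loop once, with two tolerances and no constraint qualification (Theorem~\ref{thm:outer}). The FJ and KKT guarantees correspond to two choices of these tolerances. Merely applying the FJ guarantee at a finer accuracy would lose a factor of $1+B$, where $B$ bounds the Lagrange multipliers.

\subsection{Related Work}

\paragraph{Comparison with Jia and Grimmer~\cite{JG}}
Their inner analysis introduces a growth condition on subgradients, proves convergence under it (their Theorem 3.1), and verifies it for the objective and for the constraint (their Lemma 3.2). We bypass that theory, and do not reprove it for general non-Lipschitz problems. Their outer analysis consists of two feasibility proofs and two descent proofs, which Section~\ref{sec:outer} replaces. We retain several of their elementary steps: the Lagrangian growth and stationarity estimates in Lemma~\ref{lem:basic}(b,c), the step length estimate~\eqref{long}, and the way constraint qualification bounds the multiplier. Each is proved below.

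\paragraph{Comparison with Lacoste-Julien, Schmidt, and Bach~\cite{LSB}}
The induction that bounds the iterates is known for unconstrained, quadratically regularized problems such as support vector machines~\cite[Appendix A]{LSB}. Our observation is that it survives switching and projection, and so removes the difficulty caused by unbounded domains in~\cite{JG}. The weighted telescoping sum we use comes from~\cite[Section 3.2]{LSB}. Ma, Lin, and Yang~\cite{MLY} adapted it to the switching method on compact domains.

\paragraph{Alternative Approaches}
Grimmer and Li~\cite{GL} give a primal-dual analysis of the switching method, assuming a Slater point and a growth condition like that of~\cite{JG}. Huang and Lin~\cite{HL} analyze a single-loop switching method under Slater-type conditions. Grimmer and Jia~\cite{GJ} obtain FJ and KKT guarantees in the sense of Goldstein by a different method. For smooth problems, guarantees that yield either a KKT point or a degenerate stationary point appear, for example, in~\cite{BGMST}.

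\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $N_X$ for the normal cone of $X$, and $\partial$ for the Clarke subdifferential. A point $x$ is \emph{feasible} if $x\in X$ and $g(x)\le0$. For $\rho\ge0$, a function $h$ is $\rho$-weakly convex on $X$ if $h+\frac\rho2\|\cdot\|^2$ is convex there. A $\mu$-strongly convex function $H$ satisfies
\begin{equation}\label{strong}
H(z)\ge H(y)+\xi^T(z-y)+\frac\mu2\|z-y\|^2\qquad\forall y,z\in X,\ \xi\in\partial H(y).
\end{equation}
The following stationarity notions and assumptions are those of~\cite{JG}.

\begin{definition}\label{def}
A feasible $y$ is an $\epsilon$-FJ point if some $\zeta_f\in\partial f(y)$, $\zeta_g\in\partial g(y)$ and $\gamma_0,\gamma\ge0$ with $\gamma_0+\gamma=1$ satisfy
\begin{equation}\label{approx}
\dist\big(\gamma_0\zeta_f+\gamma\zeta_g,-N_X(y)\big)\le\epsilon,\qquad|\gamma g(y)|\le\epsilon^2 .
\end{equation}
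It is an $\epsilon$-KKT point if this holds with $\gamma_0=1$ in place of $\gamma_0+\gamma=1$. A feasible point within distance $\eta$ of an $\epsilon$-FJ (or $\epsilon$-KKT) point is an $(\epsilon,\eta)$-FJ (or $(\epsilon,\eta)$-KKT) point.
\end{definition}

\begin{assumption}\label{A}
Both $f$ and $g$ are continuous and $\rho$-weakly convex on $X$.
\end{assumption}
\begin{assumption}\label{B}
The values $f_{lb}=\inf_Xf$ and $g_{lb}=\inf_Xg$ are finite.
\end{assumption}
\begin{assumption}\label{C}
At each point of $X$, an oracle returns subgradients of $f$ and $g$ of norm at most $M$.
\end{assumption}
\begin{assumption}\label{D}
The initial point $x_0$ is feasible.
\end{assumption}

Fix any $\hr>\max\{\rho,1\}$ and put $\mu=\hr-\rho$. The proximal subproblem at a feasible center $x$ is
\begin{equation}\label{sub}
\begin{cases}
\min_{z\in X} & F(z):=f(z)+\frac{\hr}{2}\|z-x\|^2\\
\mathrm{s.t.} & G(z):=g(z)+\frac{\hr}{2}\|z-x\|^2\le0 .
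\end{cases}
\end{equation}
Only the KKT guarantee uses the next assumption, the $\sigma$-strong Mangasarian-Fromovitz constraint qualification.

\begin{assumption}\label{E}
There is $\sigma>0$ such that, for each subproblem~\eqref{sub} and each $z\in X$ with $G(z)=0$, some unit vector $v$ has $\nu^Tv\le0$ for all $\nu\in N_X(z)$ and $\xi^Tv\le-\sigma$ for all $\xi\in\partial G(z)$.
\end{assumption}

Since $F$ and $G$ are $\mu$-strongly convex and $G(x)\le0$, the subproblem has a unique solution $\hx$. Define its \emph{residual} $u=\hr(x-\hx)$, so that $\partial F(\hx)=\partial f(\hx)-u$ and $\partial G(\hx)=\partial g(\hx)-u$. The classical Fritz-John rule~\cite[Theorem 6.1.1]{Clarke} provides weights $\gamma_0,\gamma\ge0$ with $\gamma_0+\gamma=1$, subgradients $\zeta_f\in\partial f(\hx)$ and $\zeta_g\in\partial g(\hx)$ of norm at most $M$, and $\nu\in N_X(\hx)$ such that
\begin{equation}\label{rule}
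\gamma_0\zeta_f+\gamma\zeta_g+\nu=u,\qquad\gamma G(\hx)=0 .
\end{equation}
This rule needs no constraint qualification, and~\cite{JG} also takes it as known. Appendix~\ref{app} checks it for functions given only on $X$. It has three immediate consequences.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{A} and~\ref{C}, the following hold at every feasible center $x$.
\begin{enumerate}
\item[(a)] $\|u\|\le M$.
\item[(b)] $\gamma_0\big(F(z)-F(\hx)\big)+\gamma G(z)\ge\frac\mu2\|z-\hx\|^2$ for all $z\in X$.
\item[(c)] If $\|u\|\le\epsilon$, then $x$ is an $(\epsilon,\epsilon)$-FJ point. If $\gamma_0>0$ and $\|u\|\le\gamma_0\epsilon$, then $x$ is an $(\epsilon,\epsilon)$-KKT point.
\end{enumerate}
\end{lemma}

\section{Algorithms}

We now recall the two loops of the method of~\cite{JG} and state their guarantees. Section~\ref{sec:analysis} contains the proofs.

\subsection{The Switching Subgradient Method (with Bounded Iterates)}

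Algorithm~\ref{alg:inner} takes a projected subgradient step on $F$ when the constraint holds up to a tolerance $\tau$, and on $G$ otherwise. Each step costs one subgradient evaluation.

\begin{algorithm}[ht]
\caption{The Switching Subgradient Method $SSM(x,\tau,T)$ for~\eqref{sub}}
\label{alg:inner}
\begin{algorithmic}
\STATE Set $z_0=x$ and $\alpha_t=2\big/\big(\mu(t+2)+\frac{36\hr^2}{\mu(t+1)}\big)$
\FOR{$t=0,\dots,T-1$}
\STATE Let $\zeta_t$ be the oracle's subgradient at $z_t$ of $f$ if $G(z_t)\le\tau$, and of $g$ otherwise
\STATE Set $\xi_t=\zeta_t+\hr(z_t-x)$ and $z_{t+1}=\proj_X(z_t-\alpha_t\xi_t)$
\ENDFOR
\STATE Return $x^+=\sum_{t\in I}(t+1)z_t\big/\sum_{t\in I}(t+1)$, where $I=\{t<T\mid G(z_t)\le\tau\}$
\end{algorithmic}
\end{algorithm}

For feasible $x$ we have $0\in I$, so $x^+$ is a well-defined point of $X$.

\begin{theorem}\label{thm:inner}
Under Assumptions~\ref{A} and~\ref{C}, for any feasible $x$, any $\tau>0$, and any positive integer $T\ge13M^2/(\mu\tau)$, the output of Algorithm~\ref{alg:inner} satisfies
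\begin{equation}\label{solve}
\max\big\{F(x^+)-F(\hx),\,G(x^+)\big\}\le\tau .
\end{equation}
\end{theorem}

\subsection{Proximally Guided Switching Subgradient Method}

The outer loop is
\begin{equation}\label{outer}
x_{k+1}=SSM(x_k,\tau,T),\qquad k=0,1,\dots
\end{equation}
Let $u_k$ and $\gamma_{k0}$ denote the residual and objective weight in~\eqref{rule} at the center $x_k$. For $\delta>0$, set
\[
\tau(\delta)=\frac{\mu\delta^2}{4\hr(\hr+\mu)} .
\]

\begin{theorem}\label{thm:outer}
Let Assumptions~\ref{A}, \ref{C} and~\ref{D} hold, let $f_{lb}>-\infty$, and let $\delta,\epsilon>0$. Run~\eqref{outer} with $\tau=\tau(\delta)$ and a positive integer $T\ge13M^2/(\mu\tau)$. Then for some
\[
K\le\frac{2\hr^2(f(x_0)-f_{lb})}{\mu\,\delta\epsilon},
\]
the iterates $x_0,\dots,x_K$ are feasible and $\|u_K\|\le\max\{\delta,\gamma_{K0}\epsilon\}$.
\end{theorem}

To state the main result with its original parameters, put $D=\sqrt{-8g_{lb}/\mu}$, $B=(M+\hr D)/\sigma$, and
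\[
T(\delta)=\max\left\{\frac{24(3M^2-2\hr g_{lb})}{\mu\,\tau(\delta)},\ \sqrt{\frac{72\hr^2D^2}{\mu\,\tau(\delta)}}\right\}.
\]
The pairs $(\tau_{FJ},T_{FJ})$ and $(\tau_{KKT},T_{KKT})$ of~\cite{JG} are exactly $(\tau(\delta),T(\delta))$ at $\delta=\epsilon$ and at $\delta=\epsilon/(1+B)$. The next two statements are their Theorems 3.2 and 3.3, with the constant $4$ in the bound on $K$ lowered to $2$.\footnote{We round $T(\delta)$ up to a positive integer. If $T(\delta)\ge1$, the factor of two saved in $K$ pays for the rounding. If $T(\delta)<1$, then $M<\epsilon$ and $x_0$ already satisfies~\eqref{approx} with $(\gamma_0,\gamma)=(1,0)$. So the total evaluation counts of~\cite{JG} hold as written.}

\begin{theorem}\label{thm:FJ}
Under Assumptions~\ref{A}--\ref{D}, run~\eqref{outer} with $\tau=\tau(\epsilon)$ and $T=T(\epsilon)$. Then for some
\[
K\le\frac{2\hr^2(f(x_0)-f_{lb})}{(\hr-\rho)\epsilon^2},
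\]
the iterates $x_0,\dots,x_K$ are feasible and $x_K$ is an $(\epsilon,\epsilon)$-FJ point. Reaching it takes $KT=O(\epsilon^{-4})$ subgradient evaluations.
\end{theorem}

\begin{theorem}\label{thm:KKT}
Under Assumptions~\ref{A}--\ref{E}, run~\eqref{outer} with $\tau=\tau(\frac{\epsilon}{1+B})$ and $T=T(\frac{\epsilon}{1+B})$. Then for some
\[
K\le\frac{2(1+B)\hr^2(f(x_0)-f_{lb})}{(\hr-\rho)\epsilon^2},
\]
the iterates $x_0,\dots,x_K$ are feasible and $x_K$ is an $(\epsilon,\epsilon)$-KKT point. Reaching it takes $KT=O(\epsilon^{-4})$ subgradient evaluations.
\end{theorem}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:inner}}

We first show that $\hr\|z_t-x\|\le M$ for all $t$. This is clear for $t=0$. By the arithmetic-geometric mean inequality, the denominator of $\alpha_t$ is at least $12\hr$, so $\hr\alpha_t\le1$. Since $\proj_X$ is nonexpansive and fixes $x$, induction gives
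\begin{equation}\label{ball}
\hr\|z_{t+1}-x\|\le(1-\hr\alpha_t)\,\hr\|z_t-x\|+\hr\alpha_t\|\zeta_t\|\le M .
\end{equation}
Hence $\|\xi_t\|\le2M$ at every step.

The rest is the standard telescoping argument. Let $e_t=F(z_t)-F(\hx)$ for $t\in I$, and $e_t=G(z_t)-G(\hx)$ otherwise. Nonexpansiveness and~\eqref{strong} give
\[
\|z_{t+1}-\hx\|^2\le(1-\mu\alpha_t)\|z_t-\hx\|^2-2\alpha_te_t+4M^2\alpha_t^2 .
\]
Put $a_t=\frac\mu2t(t+1)+18\hr^2/\mu$, so that $a_{t+1}\alpha_t=t+1$ and $a_{t+1}(1-\mu\alpha_t)=a_t$. Multiply the last inequality by $a_{t+1}$ and sum over $t<T$. Using $(t+1)\alpha_t\le2/\mu$ and then Lemma~\ref{lem:basic}(a),
\[
2\sum_{t<T}(t+1)e_t\le a_0\|x-\hx\|^2+\frac{8M^2T}{\mu}\le\frac{(18+8T)M^2}{\mu}\le\frac{13(T+1)M^2}{\mu}\le T(T+1)\tau .
\]
Thus the average of the $e_t$ with weights $t+1$ is at most $\tau$. Every $t\notin I$ has $e_t>\tau$, so the weighted average over $I$ alone is also at most $\tau$. Convexity of $F$ now gives $F(x^+)-F(\hx)\le\tau$. Convexity of $G$ and the definition of $I$ give $G(x^+)\le\tau$. \qed

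\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:outer}

Suppose $x=x_k$ is feasible and $\|u\|>\max\{\delta,\gamma_0\epsilon\}$, and write $x^+=x_{k+1}$. Lemma~\ref{lem:basic}(b) at $z=x^+$, together with~\eqref{solve}, gives $\|x^+-\hx\|^2\le2\tau/\mu$. By the choice of $\tau$,
\begin{equation}\label{long}
\|x^+-x\|^2\ge\frac12\|\hx-x\|^2-\|x^+-\hx\|^2>\frac{\delta^2}{2\hr^2}-\frac{2\tau}{\mu}=\frac{2\tau}{\hr}.
\end{equation}
Subtracting $\frac{\hr}{2}\|x^+-x\|^2>\tau$ from~\eqref{solve} leaves
\[
\max\big\{f(x^+)-F(\hx),\,g(x^+)\big\}<0 .
\]
Next, Lemma~\ref{lem:basic}(b) at $z=x$, where $F(x)=f(x)$ and $G(x)\le0$, gives
\[
\gamma_0\big(f(x)-F(\hx)\big)\ge\frac{\mu\|u\|^2}{2\hr^2}>\gamma_0\,\frac{\mu\delta\epsilon}{2\hr^2}.
\]
The strict inequality rules out $\gamma_0=0$, so we may cancel $\gamma_0$. Therefore $x^+$ is feasible and $f(x^+)<F(\hx)<f(x)-\mu\delta\epsilon/(2\hr^2)$. Starting from the feasible point $x_0$, this can happen at most $2\hr^2(f(x_0)-f_{lb})/(\mu\delta\epsilon)$ times in a row. \qed

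\subsection{Proof of Theorems~\ref{thm:FJ} and~\ref{thm:KKT}}

Since $g_{lb}\le0$, we have $T(\delta)\ge72M^2/(\mu\tau(\delta))$, so Theorem~\ref{thm:outer} applies. With $\delta=\epsilon$ it gives $\|u_K\|\le\epsilon$, and Lemma~\ref{lem:basic}(c) proves Theorem~\ref{thm:FJ}.

For Theorem~\ref{thm:KKT}, take $\delta=\epsilon/(1+B)$. It suffices to show that $\gamma\le B\gamma_0$ at the center $x=x_K$. Indeed, then $\gamma_0\ge1/(1+B)$, so $\|u\|\le\max\{\delta,\gamma_0\epsilon\}=\gamma_0\epsilon$ and Lemma~\ref{lem:basic}(c) applies. We may assume $\gamma>0$, so that $G(\hx)=0$. Write~\eqref{rule} as $\gamma_0(\zeta_f-u)+\gamma(\zeta_g-u)+\nu=0$ and take the inner product with the vector $v$ of Assumption~\ref{E} at $\hx$. This yields
\begin{equation}\label{mult}
\gamma\sigma\le\gamma_0(\zeta_f-u)^Tv\le\gamma_0(M+\|u\|).
\end{equation}
Finally, $\frac{\hr}{2}\|\hx-x\|^2=-g(\hx)\le-g_{lb}$ implies $\|u\|\le\hr D$, and so $\gamma\le B\gamma_0$. \qed

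\begin{remark}
The constant $g_{lb}$ entered only to match the parameters of~\cite{JG}. Both theorems hold even if $g_{lb}=-\infty$, for any positive integer $T\ge13M^2/(\mu\tau)$ and with $B=2M/\sigma$. For the latter, use Lemma~\ref{lem:basic}(a) in~\eqref{mult}.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) Since $x\in X$, we have $\nu^Tu\le0$. The inner product of~\eqref{rule} with $u$ then gives $\|u\|^2\le M\|u\|$.

\smallskip\noindent
(b) Apply~\eqref{strong} at $y=\hx$ to $F$ and $G$, with subgradients $\zeta_f-u$ and $\zeta_g-u$, and add with weights $\gamma_0$ and $\gamma$. By~\eqref{rule}, the term $\gamma G(\hx)$ vanishes and the linear terms sum to $-\nu^T(z-\hx)\ge0$.

\smallskip\noindent
(c) The point $\hx$ is feasible because $g\le G$. Since $\hr>1$ and $\gamma G(\hx)=0$, we have $\|x-\hx\|\le\|u\|$ and $|\gamma g(\hx)|=\gamma\|u\|^2/(2\hr)\le\|u\|^2$. So by~\eqref{rule}, condition~\eqref{approx} holds at $\hx$ with weights $(\gamma_0,\gamma)$ and tolerance $\|u\|$. Dividing by $\gamma_0\in(0,1]$, it holds with weights $(1,\gamma/\gamma_0)$ and tolerance $\|u\|/\gamma_0$. \qed

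\section{Conclusion and Future Directions}

The guarantees of Jia and Grimmer follow from two properties of the shared proximal term: it confines the inner iterates, and it absorbs the error of the inner solve. The confinement estimate~\eqref{ball} uses neither convexity nor the switching rule. It may therefore help to remove compactness assumptions from stochastic variants of the method as well.

{\small
\appendix
\section{The Fritz-John Rule on $X$}\label{app}

The textbook form of~\eqref{rule} assumes that $f$ and $g$ are $M$-Lipschitz on a neighborhood of $\hx$. The usual separation argument, recalled here, needs only Assumptions~\ref{A} and~\ref{C} and the fact that $\partial f$ and $\partial g$ have convex values and closed graphs.

Let $S_f$ and $S_g$ be the sets of subgradients of $f$ and $g$ at $\hx$ of norm at most $M$. They are nonempty, convex and compact. Let $S$ be the convex hull of $S_f\cup S_g$ if $G(\hx)=0$, and let $S=S_f$ otherwise. Then~\eqref{rule} says that $u\in S+N_X(\hx)$.

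If this fails, strict separation gives a vector $w$ in the tangent cone of $X$ at $\hx$ with $(\zeta-u)^Tw<0$ for all $\zeta\in S$. As $S$ is compact, we may perturb and rescale $w$ so that also $\hx+w\in X$. By optimality of $\hx$, each point $y_j=\hx+w/j$ has $F(y_j)\ge F(\hx)$ or $G(y_j)>0\ge G(\hx)$. One alternative holds for infinitely many $j$, and if it is the second, then $G(\hx)=0$ by continuity. For these $j$, let $\zeta_j$ be the oracle's subgradient at $y_j$ of $f$ or $g$, respectively. Convexity of $F$ or $G$ gives $(\zeta_j+\hr(y_j-x))^Tw\ge0$. Any limit point $\zeta$ of the $\zeta_j$ lies in $S$ and has $(\zeta-u)^Tw\ge0$, a contradiction. \qed
}

\end{document}
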